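# Capacitated Location on Lines and Tree-Like Networks: Approximation Schemes and Their Limits

Claude

*Autonomous unpublished manuscript*

*We study facility location with hard capacities and splittable demands when every customer has its own neighborhood or, more generally, its own nondecreasing cost of distance. Capacities, fixed costs, production costs and penalties are arbitrary. On trees and other networks of bounded treewidth we give a quasi-polynomial-time approximation scheme, provided that total demand is at most quasi-polynomial. No capacity is exceeded and no neighborhood is enlarged. On a line the scheme allows arbitrary demands and arbitrary single-peaked service costs. A limit of q facilities, if imposed, is exceeded by a factor of at most 1 + ε. Two lower bounds delimit these results. Under the Exponential Time Hypothesis there is no polynomial-time scheme for treewidth three, even with unit demands. With demands encoded in binary, the problem on a tree is as hard to approximate as set cover.*

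Capacity limits become much harder to handle when customers disagree about how far away a facility may be. Opening one facility can then start a long chain of reassignments, because a place vacated by one customer is useful to only some of the others. Three examples follow.

- *Clinics on a rural road system.* The roads form a tree with a few loops. Patients differ in how far they can travel, and clinics differ in size and cost. Which clinics should operate?
- *Delivery slots.* Each household has an ideal delivery time and its own costs of earliness and lateness. The available vehicle varies over the day. Which departures should be run?
- *Production planning.* Many items share a plant whose capacity and setup cost change over time. Each order has its own holding and backlogging costs. When should the plant produce?

MIRCHANDANI, KOHLI and TAMIR (1996) treated such problems on a line. Their dynamic programs apply when some optimal solution assigns customers to facilities in a monotone order. We ask how well the problems can be solved when no such order exists, and how far beyond the line the answer extends.

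Let $N$ count the sites, customers and network vertices, and let $D$ be the total demand. Demand may be split among facilities. Running times below omit a factor polynomial in the input length.

1. Suppose the network has treewidth $w$ and each customer's cost is nondecreasing in distance. A solution within $1+\varepsilon$ of the optimum can be found in time $\exp\big((w\log(ND)/\varepsilon)^{O(1)}\big)$ (Theorem 6).
2. On a line with single-peaked costs, time $\exp\big((\log N/\varepsilon)^{O(1)}\big)$ suffices, whatever the demands (Theorem 10).
3. Under the Exponential Time Hypothesis, the first result cannot be made polynomial, even for $w=3$ and unit demands (Theorem 11).
4. The second result does not extend to trees, where large demands make the problem as hard as set cover (Theorem 12).

If at most $q$ facilities are allowed, both algorithms open at most $(1+\varepsilon)q$.

The algorithms divide the network and guess how the two parts share capacity. The difficulty is that a chain of reassignments may cross the boundary many times, so the shared capacity has no evident short description. We use a fixed-point theorem to show that a nearly optimal sharing has one. It is obtained from a minimum-cost flow by two sparse corrections, one to the input of the flow problem and one to its output.

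## 1. LITERATURE REVIEW

Without capacities, KOLEN (1983) solves covering and plant location problems on trees in polynomial time. JAEGER and GOLDBERG (1994) solve the $p$-center problem on trees with equal capacities.

On the line, Mirchandani, Kohli and Tamir left open the case of nested customer intervals with unit demands. EVEN et al. (2008) give a polynomial dynamic program for this covering problem. PAUL and WILLIAMSON (2020) give a fully polynomial scheme for Monge costs. Costs that are finite on only one side of the peak describe multi-item lot-sizing. LEVI, LODI and SVIRIDENKO (2008) prove that problem strongly NP-hard and obtain a factor of 2 for equal capacities. LI (2017) obtains a factor of 10 for arbitrary capacities.

For general costs and hard capacities, greedy methods give logarithmic factors (WOLSEY, 1982; BAR-ILAN, KORTSARZ and PELEG, 2001; CHUZHOY and NAOR, 2006). We know of no better published guarantee for our full model on trees. Constant factors for related covering problems are obtained by enlarging the neighborhoods (CYGAN, HAJIAGHAYI and KHULLER, 2012; BANDYAPADHYAY et al., 2017). COHEN-ADDAD (2020) gives quasi-polynomial schemes for capacitated clustering in low dimension, where all customers share one cost function.

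Several of our tools have earlier sources. Divide and conquer with rounded monotone profiles was used for unsplittable flow by BANSAL et al. (2006). Lemma 3 is a greedy argument in the style of Wolsey, and Lemma 8 uses the shifting idea of BAKER (1994). The lower bounds use free capacitated sites, as Chuzhoy and Naor do. They also group clauses as in AARONSON, IMPAGLIAZZO and MOSHKOVITZ (2014), and encode a choice by two distances as in KATSIKARELIS, LAMPIS and PASCHOS (2019). The main new ingredient is Lemma 4.

## 2. SPLITTING A CAPACITATED LOCATION PROBLEM

There are $m$ sites and $n$ customers. Site $i$ has fixed cost $f_i$, capacity $C_i>0$ and unit production cost $p_i$. Customer $j$ has demand $d_j$. A unit of this demand costs $c_{ij}+p_i$ if it is served at site $i$, and a penalty $h_j$ if it is not served. All data are nonnegative integers, except that $c_{ij}$ and $h_j$ may be infinite. We may assume $C_i\le D=\sum_j d_j$.

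For a set $S$ of open sites, let $g(S)$ be the least total service, production and penalty cost. Put $\operatorname{cost}(S)=f(S)+g(S)$. Problem P is the following:

> *Select a set $S$ of at most $q$ sites that minimizes $\operatorname{cost}(S)$.*

We assume that the optimal value OPT is finite. An *$\varepsilon$-solution* is a set of at most $(1+\varepsilon)q$ sites whose cost is at most $(1+\varepsilon)\mathrm{OPT}$. When $q=m$, this is an ordinary $(1+\varepsilon)$-approximation. We consider two settings.

NETWORK ASSUMPTION. *Sites and customers lie at vertices of a connected graph with nonnegative edge lengths, given with a tree decomposition of width $w\ge1$. If site $i$ is no farther from customer $j$ than site $k$ is, then $c_{ij}\le c_{kj}$.*

LINE ASSUMPTION. *The sites are ordered along a line, and $c_{kj}\le\max(c_{ij},c_{lj})$ whenever $i<k<l$.*

Neighborhoods are the case $c_{ij}\in\{0,\infty\}$. Unit returns can be added to the penalties. Our guarantee then concerns cost including forgone returns, rather than net profit.

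### Flow instances

A *flow instance* is a directed network with a root $\omega$, nonnegative arc costs, and arc capacities that may be infinite. It has the following further data.

- Every node $v\ne\omega$ has a *balance* $b_v$ of either sign. A flow must have net outflow $b_v$ at $v$.
- Every node $v\neq\omega$ has two uncapacitated arcs: a *surplus arc* $\omega\to v$ of cost zero, and an *overflow arc* $v\to\omega$ of cost $H$.
- A set $U$ of arcs entering $\omega$ are *facilities*, with fixed costs $f_i$ and finite capacities $C_i$.

Write $c(x)$ for the arc cost of a flow $x$. Let $g(S)$ be the least arc cost of a flow that vanishes on $U\setminus S$.

We often use conformal decomposition. The difference $x-y$ of two flows with equal balances is a sum of weighted simple cycles, which use an arc forward only where $x>y$ and backward only where $x<y$. Adding any part of this sum to $y$ gives a flow between $x$ and $y$. If the balances differ, the decomposition also contains paths. A simple cycle through $\omega$ uses exactly two arcs incident with $\omega$.

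A *chute* is a path $v_r\to\dots\to v_1$ of uncapacitated zero-cost arcs that avoids $\omega$. Its *foot* is $v_1$. Fix $\chi$ disjoint chutes with node set $P$. For $a\in\mathbb R^P$ define, on each chute, the prefix sums
$$a[v_s]=a_{v_1}+\dots+a_{v_s}.$$
Write $a\preceq a'$ if $a[v]\le a'[v]$ for all $v\in P$. Let $\mathbf 1$ be the indicator vector of the feet, $|a|$ the vector of absolute values, and $\|a\|$ the $\ell_1$ norm.

LEMMA 1. *Suppose balances $b'$ and $b$ agree off $P$ and $b'\preceq b$ on $P$. Every flow for $b$ gives a flow for $b'$ with the same cost and the same facility loads.*

*Proof.* Add $(b-b')[v_s]$ to the arc $v_{s+1}\to v_s$ for each $s<r$. Add $(b-b')[v_r]$ to the surplus arc of $v_r$. ∎

For the rest of this section, fix $0<\tau\le V$ with $V\ge\sum_{i\in U}C_i$, and put $\lambda=\log_2(2V/\tau)$. We need a rounding of prefix sums that is both sparse and continuous.

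LEMMA 2. *For $0<\delta<1$ there is a continuous map $\Phi$ on $\{a\in\mathbb R^P:\|a\|\le V\}$ such that $\Phi(a)$ has $O(\chi\lambda/\delta)$ nonzero entries and*
$$a[v]\le\Phi(a)[v]\le a[v]+\delta\,|a|[v]+\tau\qquad(v\in P).$$

*Proof.* Treat each chute separately. Put $\delta'=\delta/4$ and $\tau'=\tau/4$. Define levels $t_0=0$ and $t_l=\tau'(1+\delta')^{l-1}$, up to the first level above $2V$. Let $\langle y\rangle=\min(1,\max(0,y))$. For $a\ge0$ with $\|a\|\le2V$, set
$$\varphi_l(s)=\Big\langle\frac{a[v_s]-t_l}{t_{l+1}-t_l}\Big\rangle,\qquad \psi_l(s)=\Big\langle s-r+\sum_{s'=1}^r\varphi_l(s')\Big\rangle .$$
Since $\varphi_l$ is nondecreasing, $\psi_l(s)=\varphi_l(s)$ whenever $\varphi_l(s)\in\{0,1\}$.

Define $\Psi(a)$ by $\Psi(a)[v_s]=\sum_l(t_{l+1}-t_l)\psi_l(s)$. The same sum with $\varphi_l$ in place of $\psi_l$ equals $a[v_s]$. For each $s$, at most one $\varphi_l(s)$ is fractional. Hence
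$$\big|\Psi(a)[v_s]-a[v_s]\big|\le\delta'a[v_s]+\tau'.$$
The map $\Psi$ is continuous. Each $\psi_l$ has at most two jumps, so $\Psi(a)$ has $O(\lambda/\delta)$ nonzero entries.

For general $a$, with positive and negative parts $a^+$ and $a^-$, take
$$\Phi(a)=\Psi\big((1+2\delta')a^+\big)-\Psi\big((1-\delta')a^-\big)+2\tau'\mathbf 1 .$$
The required bounds follow from the error estimate for $\Psi$. ∎

Now give the facilities positive weights $\rho_i$, and fix $B>0$. Call $O\subseteq U$ a *target* if $g(O)\le B$ and $\rho(O)\le2B$.

LEMMA 3. *Suppose a target exists and every $\rho_i\le B$. In polynomial time we can find $A\subseteq U$ and a flow $Y_0$ such that $\rho(A)\le3\lambda B$, $c(Y_0)\le2B$, and the total load of $Y_0$ on $U\setminus A$ is at most $\tau$.*

*Proof.* Allow all facilities to be used, and put $M=2B/\tau$. Let $c_S$ be the arc cost with a surcharge of $M$ per unit on $U\setminus S$. Let $G(S)$ be its minimum, attained by a flow $x$. Let $X$ attain $g(O)$ for a target $O$.

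Each cycle in a conformal decomposition of $X-x$ raises the load of at most one facility. For $i\in O\setminus S$, let $W_i$ be the sum of the cycles that raise $i$. The flow $x+W_i$ has load at least $X_i$ on $i$, so
$$G(S\cup\{i\})-G(S)\le c_S(W_i)-MX_i .$$
The remaining cycles have nonnegative $c_S$-cost, because $x$ is optimal. Summing gives
$$\sum_{i\in O\setminus S}\big(G(S)-G(S\cup\{i\})\big)\ge G(S)-c(X)\ge G(S)-B.$$

Start with $A=\emptyset$. While $G(A)>2B$, add the facility with the greatest decrease in $G$ per unit weight. Adding $i$ multiplies $G(A)-B$ by at most $e^{-\rho_i/(2B)}$. Since $G(\emptyset)-B\le MV$, the weight before the last step is at most $2\lambda B$. Let $Y_0$ attain the final value $G(A)\le 2B$. ∎

A *separation* consists of the chutes $P$ and a partition of the other non-root nodes into $Q_1$ and $Q_2$, with no arc between $Q_1$ and $Q_2$. Arcs incident with $Q_2$ belong to side 2, and all other arcs belong to side 1. For $\mu\in\mathbb R^P$ we form two flow instances, keeping the balances off $P$.

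- $I_1(\mu)$ is side 1, with balances $b-\mu-7\tau\mathbf 1$ on $P$.
- $I_2(\mu)$ is side 2, with balances $\mu$ on $P$. It receives its own copies of the chute, surplus and overflow arcs of $P$.

The sum of a flow of $I_1(\mu)$ and a flow of $I_2(\mu)$ is a flow of the original instance with the balance of each foot lowered by $7\tau$. Let $g_k$ be the function $g$ of $I_k(\mu)$. It ignores facilities of the other side.

LEMMA 4. *Let the instance have $\bar N$ nodes, and let $0<\xi<1$. There is a number $K=O(\chi\lambda^3/\xi^2)$, depending only on $\chi,\lambda,\xi$, for which the following holds. If every $\rho_i\le\xi B/K$, we can list $(\bar NV/\tau)^{O(K)}$ vectors $\mu$, in polynomial time each, such that every target $O$ has a listed $\mu$ and a set $E\subseteq U$ with*
$$\rho(E)\le2\xi B,\qquad g_1(O\cup E)+g_2(O\cup E)\le g(O)+\xi B .$$
*Moreover, $\mu$ can be taken nonnegative on chutes that receive no arc from $Q_2$, and nonpositive on chutes that send no arc to $Q_2$.*

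*Proof.* Put
$$\eta=\frac{\xi}{6\lambda},\qquad\theta=\frac{\eta}{1-\eta},\qquad\delta=\frac{\eta^2}{3}.$$
Then $\eta+3\delta\le\theta\le2\eta$. Let $K$ be a sufficiently large constant multiple of $\chi\lambda/\delta$. Take $\Phi$ from Lemma 2 and $A,Y_0$ from Lemma 3.

*Step 1: reference flows.* Split each $v\in P$ into a node $v^1$ of balance $b_v$, carrying its side 1 arcs, and a node $v^2$ of balance zero, carrying its side 2 arcs. Add an *interface arc* $\omega\to v^k$ of cost zero, whose flow $z^k_v$ may have either sign. The *excess* of a flow $x$ in this split network is
$$e(x)=-z^1(x)-z^2(x).$$
Flows of excess $\nu$ correspond exactly to flows of the original network with balances $b-\nu$.

A *base flow* is a flow, of any excess, whose load on each facility outside $A$ is at most that of $Y_0$. If a base flow of excess $\nu$ exists, let $Y(\nu)$ be the cheapest one, with ties broken lexicographically on the original arcs.

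In the original network, a conformal decomposition of $Y(\nu)-Y(\nu')$ has no cycle. A cycle could be added to one flow and subtracted from the other, and one of the two would improve. The decomposition therefore consists of simple paths of total weight at most $\|\nu-\nu'\|$. Consequently $Y(\cdot)$ is continuous, and
$$\|z^2(Y(\nu))-z^2(Y(\nu'))\|\le\bar N\|\nu-\nu'\|.\tag{1}$$

*Step 2: a fixed point.* Let $X$ attain $g(O)$, so $e(X)=0$. Let $\mathcal D$ consist of the vectors of norm at most $V$ that are excesses of base flows. This is a polytope containing $0$.

For $a\in\mathcal D$ put $\nu=\Phi((1-\eta)a)$. If $Z$ is any base flow of excess $a$, then $(1-\eta)Z+\eta Y_0$ is a base flow of excess $(1-\eta)a\preceq\nu$. By Lemma 1, $Y=Y(\nu)$ exists and
$$c(Y)\le(1-\eta)c(Z)+2\eta B.\tag{2}$$

Consider nonnegative weights on those oriented simple cycles of the split network that contain a facility. Call the weights *admissible for $a$* if, on every arc, the forward weight is at most $(X-Y)^+$ and the backward weight is at most $(X-Y)^-$, with equality on facilities. Conformal decomposition shows that admissible weights exist. Their total is at most $\sum_{i\in U}|X_i-Y_i|\le V$.

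Let $W$ be the weighted sum of these cycles. The flow $X-W$ lies between $X$ and $Y$ and agrees with $Y$ on $U$, so it is a base flow. Each cycle uses at most one interface arc, so $\|e(X-W)\|\le V$. Thus
$$\Gamma(a)=\{e(X-W):W\text{ has weights admissible for }a\}$$
is a nonempty convex subset of $\mathcal D$. The weights are bounded and their constraints depend continuously on $a$, so $\Gamma$ has a closed graph.

By the theorem of KAKUTANI (1941), a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values. Fix $a\in\Gamma(a)$, with the associated $\nu$, $Y$ and $W$. Put
$$Z=X-W,\qquad X'=Y+W.$$
Then $e(Z)=a$, and $X'$ agrees with $X$ on $U$. Substituting $c(Z)=c(X)+c(Y)-c(X')$ in (2) gives
$$c(X')+\theta c(Y)\le c(X)+2\theta B.\tag{3}$$

A cycle of $W$ that uses an interface arc contains exactly one facility. Either it raises that facility's load and lowers the excess, or it lowers the load and raises the excess. Let $\alpha_v$ and $\beta_v$ be the total weights of these two kinds of cycle whose interface arc is at $v$. Then $e(W)=\beta-\alpha$ and $a=\alpha-\beta$.

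*Step 3: creating a margin.* We undo some cycles of the second kind, and open their facilities. For $i\in A$, let $W_i$ be the sum of the cycles of that kind through $i$, and put $\beta^i=e(W_i)\ge0$. Let $\bar\beta=\sum_{i\in A}\beta^i$. Since $Y$ has load at most $\tau$ outside $A$, we have $\bar\beta[v]\ge\beta[v]-\tau$.

On each chute, and for each integer $l\ge0$, mark the first node with $\bar\beta[v]\ge\tau(1+\delta)^l$, if there is one. At most $K-2$ nodes are marked. Consider the vectors $y\in[0,1]^A$ satisfying
$$\sum_iy_i\beta^i[v]=\theta\bar\beta[v]\quad(v\text{ marked}),$$
$$\sum_iy_ic(W_i)=\theta\sum_ic(W_i),\qquad\sum_iy_i\rho_i=\theta\rho(A).$$
The constant vector $\theta$ is feasible. Choose a vertex $y$ of this polytope, and let $E$ be its support. At most $K$ coordinates are fractional, so
$$\rho(E)\le\theta\rho(A)+\xi B\le2\xi B.$$

The flow $X''=X'-\sum_iy_iW_i$ lies between $X$ and $Y$ and uses only facilities of $O\cup E$. Since $Y+\sum_iW_i$ is a flow, $-\sum_ic(W_i)\le c(Y)$. Hence (3) gives
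$$c(X'')\le c(X')+\theta c(Y)\le g(O)+\xi B.\tag{4}$$

For any $v\in P$, either $\bar\beta[v]<\tau$, or the last marked node $v'$ up to $v$ has $\bar\beta[v']\ge\bar\beta[v]/(1+\delta)$. In both cases
$$\sum_iy_i\beta^i[v]\ge(\theta-\delta)\beta[v]-2\tau .$$
Lemma 2 gives
$$\nu[v]\le(1-\eta)(\alpha-\beta)[v]+\delta(\alpha+\beta)[v]+\tau .$$
As $e(X'')=\nu+\beta-\alpha-\sum_iy_i\beta^i$, we obtain
$$e(X'')[v]\le(\delta-\eta)\alpha[v]+(\eta+2\delta-\theta)\beta[v]+3\tau\le-\delta(\alpha+\beta)[v]+3\tau.\tag{5}$$

*Step 4: the list.* Put $\sigma=\Phi\big(z^2(Y)-z^2(X'')\big)$. The argument of $\Phi$ is bounded in absolute value, entry by entry, by $\alpha+\beta$. Round the entries of $\nu$ and $\sigma$ up to multiples of $\tau/\bar N^2$, obtaining $\tilde\nu$ and $\tilde\sigma$. The flow $Y(\tilde\nu)$ exists by Lemma 1. Define
$$\mu=z^2(Y(\tilde\nu))-\tilde\sigma-\tau\mathbf 1.$$
Both $\tilde\nu$ and $\tilde\sigma$ have at most $K$ nonzero entries, each of absolute value at most $5V$. We enumerate all such pairs and compute $\mu$ by solving a flow problem. This requires no knowledge of $O$.

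For the correct pair, (1) and Lemma 2 give
$$z^2(X'')[v]-\delta(\alpha+\beta)[v]-4\tau\le\mu[v]\le z^2(X'')[v].$$
Together with (5), this yields
$$\mu\preceq z^2(X''),\qquad-\mu-7\tau\mathbf 1\preceq z^1(X'').\tag{6}$$
Lemma 1 turns the two sides of $X''$ into flows of $I_1(\mu)$ and $I_2(\mu)$ at no extra cost. Now (4) proves the main assertion.

Finally, (6) persists if we raise the prefix sums of $\mu$ without exceeding those of $z^2(X'')$. On a chute that receives no arc from $Q_2$ we have $z^2(X'')\ge0$, and we replace $\mu[v_s]$ by $\max(0,\max_{s'\le s}\mu[v_{s'}])$. On any other chute that sends no arc to $Q_2$ we have $z^2(X'')\le0$, and we replace $\mu[v_s]$ by $\max_{s'\ge s}\mu[v_{s'}]$. These choices have the required signs. ∎

## 3. MINIMUM COST LOCATION ON TREE-LIKE NETWORKS

We first describe a recursion that serves both this section and the next. An instance has a set $U$ of undecided facilities and a cost function $g$. To make a facility *free* is to remove it from $U$ and leave it available. To *delete* it is to remove it from $U$ and set its capacity to zero.

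For a nonempty $O\subseteq U$, let $B$ be the least power of two that is at least $\operatorname{cost}(O)$, and put
$$\rho_i=f_i+B/|O|.$$
Then $g(O)\le B$ and $\rho(O)\le2B$.

A *split* consists of a set $F\subseteq U$ and at most three instances $I_k$, whose undecided sets $U_k\subseteq U$ keep their fixed costs. It is *$\gamma$-good for $O$* if there are sets $O_k\subseteq U_k$ with the following properties.

*Property 1.* The sets $F,O_1,O_2,\dots$ cover $O$, and their weights sum to at most $\rho(O)+\gamma B$.

*Property 2.* $\sum_kg_k(O_k)\le g(O)+\gamma B$.

*Property 3.* For all $S_k\subseteq U_k$ with $\sum_kg_k(S_k)\le4B$,
$$g\Big(F\cup\bigcup_kS_k\Big)\le\sum_kg_k(S_k)+\gamma B.$$

Given a rule for generating splits, and $\varepsilon\le1/4$, the algorithm is as follows.

**Algorithm SPLIT**

*Initialization:* Try each power of two $B_0\ge1$, up to the first that exceeds a bound on all finite solution costs. Add $\varepsilon B_0/m$ to every fixed cost. Put $H=8B_0$ and replace every $h_j$ by $\min(h_j,H)$.

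*Recursion:* If $|U|\le1$, return all subsets of $U$. Otherwise generate splits for every value of $|O|$ and every power of two $B\in[\varepsilon B_0/m,\,4B_0]$. Solve their instances recursively, and form all unions $F\cup\bigcup_kS_k$ of returned sets. From these unions and the empty set, return the cheapest set of each cardinality.

*Termination:* Among the sets returned at the top level with at most $(1+\varepsilon)q$ sites, output the cheapest under the original costs.

LEMMA 5. *Suppose the recursion has depth at most $\ell$, and put $\gamma=\varepsilon/(12\ell)$. Suppose that the splits generated for an instance always include a $\gamma$-good one for each nonempty $O$ of cost at most $4B_0$. Then SPLIT outputs a $4\varepsilon$-solution.*

*Proof.* Consider the least $B_0\ge\max(1,\mathrm{OPT})$. An optimal set has modified cost at most $\mathrm{OPT}+\varepsilon B_0\le2B_0$. Follow good splits down from this set.

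By Property 1, the sites that are added or repeated in a split have total weight at most $\gamma B$. They therefore number at most $\gamma|O|$ and have fixed cost at most $\gamma B$. With Property 2,
$$f(F)+\sum_k\operatorname{cost}_k(O_k)\le\operatorname{cost}(O)+2\gamma B.\tag{7}$$
We have $B\le2\operatorname{cost}(O)$ and $(1+6\gamma)^\ell\le1+\varepsilon$. Thus all the sets we follow cost at most $4B_0$. The nonempty ones cost at least $\varepsilon B_0/m$, so their values of $B$ are tried.

We claim that, with $d$ levels remaining, some returned set is within a factor $(1+6\gamma)^d$ of $O$ in both cardinality and cost. This is immediate if $O=\emptyset$ or $|U|\le1$. Otherwise take the sets $S_k$ supplied by induction. By (7) their total cost is at most $4B$, so Property 3 applies. Their union with $F$ costs at most
$$(1+6\gamma)^{d-1}\big(\operatorname{cost}(O)+2\gamma B\big)+\gamma B\le(1+6\gamma)^d\operatorname{cost}(O).$$
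Its cardinality is at most $(1+6\gamma)^{d-1}(1+\gamma)|O|$. This proves the claim.

At the top level we obtain a set of at most $(1+\varepsilon)q$ sites with modified cost at most $(1+\varepsilon)(\mathrm{OPT}+\varepsilon B_0)<H$. An integral optimal assignment for it pays no penalty equal to $H$, so its original cost is no larger. The bound is at most $(1+4\varepsilon)\mathrm{OPT}$ if $\mathrm{OPT}\ge1$. If $\mathrm{OPT}=0$, the bound is below one, and the original cost is zero by integrality. ∎

Both of our splitting rules begin with the same step. Call a facility *heavy* if $\rho_i>\xi B/K$. The set $O$ contains at most $2K/\xi$ heavy facilities. We enumerate them, put them in $F$, make them free, and delete the other heavy facilities. The weight hypothesis of Lemma 4 then holds, and the rest of $O$ is a target.

### The splitting rule for networks

Make the Network Assumption. Move every site and every customer to its own pendant vertex, attached by an edge of length zero.

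We build a binary hierarchy of vertex sets, starting with all vertices. Suppose a set $Q$ contains at least two pendants. A centroid bag of the tree decomposition gives a set $Z_Q\subseteq Q$ of at most $w+1$ non-pendant vertices such that every component of $Q\setminus Z_Q$ has at most half the pendants of $Q$. Group these components into two children of $Q$, each with at most two thirds of its pendants. The hierarchy has depth $\ell=O(\log N)$.

Now construct a flow instance.

- Customer $j$ is a node of balance $d_j$, with an arc of cost $h_j$ to $\omega$.
- Site $i$ is a node with a facility arc of capacity $C_i$ and cost $p_i$.
- Every $v\in Z_Q$ has a chute with one node $(v,i)$ for each site $i$ in $Q$. The nodes are ordered by distance from $v$, with the nearest site at the foot. There is a zero-cost arc from $(v,i)$ to $i$.
- A customer $j$ in $Q$ has an arc of cost $c_{ij}$ to $(v,i)$ if $c_{ij}<\infty$ and $v\in Z_Q$ lies on a shortest path from $j$ to $i$.

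All other balances are zero and all other capacities are infinite.

This instance has the same function $g$ as the location problem. To see this, take a shortest path from $j$ to $i$ and the smallest set $Q$ containing it. The path meets $Z_Q$, so $j$ can reach $i$ at cost $c_{ij}$ whenever that cost is finite. Conversely, flow from $j$ that enters $(v,i)$ can reach only sites $k$ that are no farther from $v$ than $i$ is. Such sites are no farther from $j$ than $i$ is, so $c_{kj}\le c_{ij}$. Overflow costs at least as much as any penalty.

The instance associated with $Q$ in the recursion contains the sites and customers of $Q$, and the chutes of $Q$, its ancestors and its descendants. The chutes of $Q$ and its ancestors separate the nodes of the two children. There are at most $\chi=(w+1)\ell$ such chutes. After the heavy step, apply Lemma 4 with
$$\xi=\gamma/2,\qquad V=mD,\qquad\tau=\frac{\xi B}{7\chi H}.$$
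The resulting instances have the same form, for the two children of $Q$.

Lemma 4 gives Properties 1 and 2, with $O_k=(O\cup E)\cap U_k$. For Property 3, add the two flows and send $7\tau$ along the overflow arc of each foot. This costs at most $7\tau\chi H=\xi B$.

Since $B/H\ge\varepsilon/(8m)$, we have $\lambda=O(\log(ND/\varepsilon))$. Each call therefore generates $\exp((w\log(ND)/\varepsilon)^{O(1)})$ splits, and the depth is $O(\log N)$. The flows used to define $\mu$ can be taken basic, so each level multiplies the encoding length by at most a polynomial in $N$ and $1/\varepsilon$. Applying Lemma 5 with $\varepsilon/4$ establishes our first main result.

THEOREM 6. *Under the Network Assumption, an $\varepsilon$-solution of Problem P can be found deterministically in time*
$$L^{O(1)}\exp\big((w\log(ND)/\varepsilon)^{O(1)}\big),$$
*where $L$ is the input length.*

The polynomial dependence of the exponent on $w$ has a consequence for planar road networks. Let $\Delta$ be the ratio of the largest distance to the smallest positive distance.

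COROLLARY 7. *Suppose the network excludes a fixed minor and $c_{ij}=\phi_j(\operatorname{dist}(i,j))$. Suppose each $\phi_j$ is nonnegative, nondecreasing and concave on $[0,\infty)$, with rational values at rational points computable in polynomial time. A randomized algorithm finds at most $(1+\varepsilon)q$ sites of expected cost at most $(1+\varepsilon)\mathrm{OPT}$, in time $L^{O(1)}\exp((\log(ND\Delta)/\varepsilon)^{O(1)})$.*

*Proof.* COHEN-ADDAD et al. (2023) embed such a network, in randomized polynomial time, in a graph of treewidth polynomial in $\log N$, $\log\Delta$ and $1/\varepsilon$. No distance decreases, and every distance grows by a factor of at most $1+\varepsilon$ in expectation. By concavity, the expected cost of an optimal assignment grows by at most this factor. Compute a tree decomposition of the new graph, scale its costs to integers, apply Theorem 6, and rescale $\varepsilon$. ∎

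## 4. ARBITRARY DEMANDS ON A LINE

We now make the Line Assumption and remove the dependence on $D$. Lemma 4 needs a moderate ratio $V/\tau$. We obtain one by first separating facilities of very different sizes.

All instances in this section satisfy the Line Assumption, have rational data, and have penalties at most $H$. Fix for each customer a *peak*, a site minimizing $c_{ij}$. The Line Assumption gives the following property.

SHORTCUT PROPERTY. *If site $k$ lies between the peak of $j$ and site $i$, then $c_{kj}\le c_{ij}$.*

Fix $O$ and put $\xi=\gamma/6$. Perform the heavy step, using the value of $K$ specified before Lemma 9. Replace $C_i$ by $\min(C_i,B/p_i)$ for each $i\in U$ with $p_i>0$. This preserves $g(O)$ and can only increase other values of $g$. Now $p_iC_i\le B$ on $U$. Put $u=|U|$. We may assume $u\ge2$, since otherwise the split is complete.

Call the sites of $U\setminus O$ *spare*. Choose a point between sites with at most $\lceil u/2\rceil$ undecided sites on either side. For $t\ge0$, let $J(t)$ be the maximal open interval around this point that contains no spare site of capacity above $t$. Its finite endpoints are its *walls*. They are spare and have capacity above $t$. Define
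$$T(t)=\{i\in U\cap J(t):C_i\le t\}.$$
Every other undecided site in $J(t)$ belongs to $O$. Both $J(t)$ and $T(t)$ grow with $t$. Let $t^*$ be the least $t$ with $|T(t)|>u/2$. It equals the capacity of some site.

Put $R=(2m+3)(m+4)/\xi$. For an integer $0\le k<\lceil3/\xi\rceil$, set
$$t_1=t^*R^k,\quad t_2=Rt_1,\quad\kappa_1=B/t_1,\quad\kappa_2=B/t_2.$$
Write $J=J(t_2)$, $T_1=T(t_1)$ and $T_2=T(t_2)$. A customer is *inner* if its peak lies in $J$, and *outer* otherwise. Let $F'$ consist of the walls of $J$ and the sites of $(U\cap J)\setminus T_2$. The latter sites are free in both of the following instances.

- The *outer instance* keeps all customers. The walls are deleted, the sites of $T_1$ are free, and the penalties of inner customers are capped at $\kappa_1$.
- The *inner instance* keeps only the inner customers, the sites in $J$, and the walls. The walls are free and uncapacitated, with no production cost. Every service cost, production cost and penalty $y$ is replaced by $(y-\kappa_2)^+$.

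The outer instance has fewer than $u/2$ undecided sites. The undecided set of the inner instance is $T_2$. As before, each cost function ignores sites outside its own undecided set.

LEMMA 8. *For some $k$,*
$$\rho\big(O\cap(T_2\setminus T_1)\big)\le\xi B,\qquad g_{\rm out}(O)+g_{\rm in}(O)\le g(O)+\xi B.$$
*For every $k$, we have $g_{\rm in}(O)\le g(O)$. If $g_{\rm out}(S)\le4B$, then also*
$$g(F'\cup S\cup S')\le g_{\rm out}(S)+g_{\rm in}(S')+\xi B\qquad(S'\subseteq T_2).$$

*Proof.* Take an optimal assignment for $O$, and consider a unit of inner demand whose total cost is $\kappa$. In the outer instance, keep its assignment or leave it unserved, paying at most $\min(\kappa,\kappa_1)$. In the inner instance, move it to a wall if it is served outside $J$. There it pays at most $(\kappa-\kappa_2)^+$. Outer customers keep their assignments.

The two payments exceed $\kappa$ by at most the length of $[0,\kappa]\cap[\kappa_2,\kappa_1]$. The intervals $(\kappa_2,\kappa_1)$ are disjoint for different $k$, as are the sets $T_2\setminus T_1$. The excess payments and the weights $\rho(O\cap(T_2\setminus T_1))$ therefore sum, over $k$, to at most $g(O)+\rho(O)\le3B$. Averaging proves the first assertion. The same assignment shows $g_{\rm in}(O)\le g(O)$.

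For the last assertion, let $x$ and $x'$ be optimal outer and inner assignments. Remove from $x$ all units served in $T_1$, and all unserved units whose penalty was lowered. The removed volume is at most
$$mt_1+4B/\kappa_1=(m+4)t_1=:\Lambda.$$
Call the remainder $\hat x$. Its units pay their true costs. Send the removed units of outer customers to the walls, using the Shortcut Property.

Regard non-service as one more uncapacitated site. Restrict $x'-\hat x$ to the inner customers and decompose it conformally. Add to $\hat x$ the paths that start at customers. All inner demand is now assigned. Wherever the load of inner customers has risen, it is at most the load under $x'$, and so fits in an available site. Any overload in $J$ can thus be removed by moving outer customers to the walls.

The walls receive at most $\Lambda\le t_2$ units in total, at a production cost of at most $\kappa_2$ each. The paths add at most $(m+1)\Lambda$ units of assignments, all contained in $x'$. Apart from production at the walls, each such unit costs at most $2\kappa_2$ more than in the inner instance. The additional cost is at most $(2m+3)\Lambda\kappa_2=\xi B$. ∎

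We next divide the inner instance. Let $J^-$ and $T^-$ be the values of $J(t)$ and $T(t)$ just below $t^*$. The sites of $(T_2\cap J^-)\setminus T^-$ belong to $O$. Put them in $F$ and make them free in the inner instance. At most $u/2$ undecided sites remain in $J^-$.

If no undecided site remains outside $J^-$, no further division is needed. Otherwise, let $s$ be the wall of $J^-$ on a side with at least as many remaining undecided sites as the other. Then $s\in T_2$ is spare and $C_s\ge t^*$. One side of $s$ has at most $\lceil u/2\rceil$ undecided sites. The other has at most $|T^-|+(u-|T^-|)/2$. Both numbers are at most $3u/4$.

Call a customer *left* if its peak is at or before $s$, and *right* otherwise. Put
$$V=mt^*R^{\lceil3/\xi\rceil},\qquad\tau=\xi t^*/14.$$
The ratio $V/\tau$ does not depend on $t^*$, and $\lambda=O(\xi^{-1}\log(m/\xi))$. Together with $\chi=2$, this fixes the value of $K$ used in the heavy step.

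Given quotas $\pi_i\ge0$ for the sites $i\ne s$, the *left instance* consists of:

- the left customers and the sites to the left of $s$;
- in place of each site $i>s$, a free *copy* of capacity $\pi_i$ with no production cost;
- for each site $i<s$, a *placeholder* customer with demand $\pi_i$, penalty $H$, and service cost zero on $[i,s]$ and infinite elsewhere;
- in place of $s$, a free site of capacity $14\tau$ with no production cost.

The *right instance* is symmetric, except that $s$ is deleted.

LEMMA 9. *For any quotas and any sets $S_1,S_2$ of undecided sites of the two instances,*
$$g_{\rm in}(S_1\cup S_2\cup\{s\})\le g_{\rm left}(S_1)+g_{\rm right}(S_2)+\xi B.$$
*We can list $\exp((\log N/\xi)^{O(1)})$ quota vectors so that, for one of them and some $E$ with $\rho(E)\le2\xi B$,*
$$g_{\rm left}(O\cup E)+g_{\rm right}(O\cup E)\le g_{\rm in}(O)+\xi B.$$

*Proof.* At most $\pi_i$ units use the copy of site $i$. Give them the places that the placeholder for $i$ occupies in the other instance. These places lie between $s$ and $i$, so no service cost rises, and the placeholder has paid for production. Where the placeholder is unserved, it has paid $H$, which covers any penalty. Site $s$ receives at most $14\tau\le C_s$ units, whose production costs at most $14\tau B/t^*=\xi B$. This proves the first assertion.

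For the second, delete $s$ and write the inner instance as a flow instance. Each customer has direct arcs to the sites on its own side. Each side has a chute with one node per site, ordered outward from $s$ starting at the foot, and each chute node has a zero-cost arc to its site. A customer $j$ from the other side enters the node of site $i$ at cost $c_{ij}$. By the Shortcut Property, this preserves $g_{\rm in}$.

The two chutes separate the left sites and customers, $Q_1$, from the right ones, $Q_2$. Lemma 4 gives a vector $\mu$ that is nonpositive on the left chute and nonnegative on the right chute. Take $\pi=|\mu|$.

Decompose the flows of $I_1(\mu)$ and $I_2(\mu)$ into paths, discarding cycles and paths from $\omega$. The supplies that $\mu$ creates on a chute are the placeholders, and the sinks it creates are the copies. The two additional sinks of size $7\tau$ are represented by the free site at $s$. Overflow becomes non-service. A unit that moves down a chute moves toward $s$, which does not raise its service cost. We obtain left and right assignments of no greater cost. ∎

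The split consists of the outer instance together with the left and right instances, or with the inner instance if it was not divided. Add $F'$ and, if it was chosen, $s$ to $F$. The added or repeated sites are those of $O\cap(T_2\setminus T_1)$, those of $E$, and at most three walls. Their weight is at most $6\xi B$. Lemmas 8 and 9 give Properties 2 and 3 with error $2\xi B$. The split is therefore $\gamma$-good.

To generate it without knowing $O$, enumerate the heavy sites, $t^*$, $k$, the intervals $J(t_1)$, $J$ and $J^-$, the site $s$, and the quotas. Discard any split in which an instance retains more than three quarters of the undecided sites. The depth is then $O(\log m)$. Each level adds at most $m$ customers to an instance and multiplies its encoding length by at most a polynomial in $N$ and $1/\varepsilon$. Lemma 5 gives our second main result.

THEOREM 10. *Under the Line Assumption, with arbitrary demands encoded in binary, an $\varepsilon$-solution of Problem P can be found deterministically in time*
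$$L^{O(1)}\exp\big((\log N/\varepsilon)^{O(1)}\big).$$

## 5. LIMITS ON APPROXIMATION

Both lower bounds concern pure covering. Every customer must be served within a given radius, the only costs are fixed costs in $\{0,1\}$, and $q=m$.

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$ (IMPAGLIAZZO, PATURI and ZANE, 2001). DINUR (2007) gives a constant $\alpha\in(0,1)$ and a polynomial reduction to 3-CNF formulas with $s'=s(\log s)^{O(1)}$ clauses. The reduction preserves satisfiability. If the original formula is unsatisfiable, every assignment violates more than $\alpha s'$ of the new clauses.

THEOREM 11. *Assume ETH. There is an $\varepsilon_0>0$ such that, for every constant $\beta<3/2$, no algorithm finds an $\varepsilon_0$-solution in time $N^{O(1)}\exp((\log N)^\beta)$. This holds for treewidth at most three, unit demands, and a common radius. In particular, this case has no polynomial-time approximation scheme.*

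*Proof.* Divide the $s'$ clauses into $k=\lceil(s')^{1/3}\rceil$ groups of at most $\lceil s'/k\rceil$ clauses. Let $A_g$ be the set of satisfying assignments to the variables of group $g$. We may assume that it is nonempty. It has at most $R=8^{\lceil s'/k\rceil}$ members.

Number the ordered pairs $(g,g')$ of distinct groups by $t=1,\dots,T$. For an assignment $a$ of either group in pair $t$, let $\operatorname{val}_t(a)\in\{0,\dots,R-1\}$ encode its values on their shared variables. Use the same encoding for both orders of a pair. Put $M=2k+1$.

There are two kinds of site.

- For each $a\in A_g$, an *option* $(g,a)$ has fixed cost one and capacity equal to the total demand.
- For each $t=(g,g')$ and $0\le v<R$, a *depot* $(t,v)$ has fixed cost zero and capacity $M^t\,|\{b\in A_{g'}:\operatorname{val}_t(b)=v\}|$. Depots are ordered lexicographically. Those of capacity zero may be omitted.

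There are three kinds of customer.

- Each group has a customer of demand one who accepts exactly the options of that group.
- For $t=(g,g')$ and $a\in A_g$, customer $y_{t,a}$ has demand $M^t$. It accepts every option of group $g$ *except* $(g,a)$, and the depots up to $(t,\operatorname{val}_t(a))$.
- For $t=(g,g')$ and $b\in A_{g'}$, customer $z_{t,b}$ has demand $M^t$. It accepts the option $(g',b)$, and the depots up to $(t,\operatorname{val}_t(b))$.

The capacity of each depot equals the demand of the $z$-customers for whom it is the last acceptable depot.

Suppose the formula is satisfiable. Open the depots and the $k$ options $(g,a_g)$ given by a satisfying assignment. For $t=(g,g')$, customer $z_{t,a_{g'}}$ uses its option, and $y_{t,a_g}$ takes its place at the depot. The other $z$-customers use their last depots, and the other $y$-customers use options. The cost is $k$.

Conversely, put $\varepsilon_0=\alpha/2$ and suppose a solution opens at most $(1+\varepsilon_0)k\le2k$ options. Every group has an open option, so all but at most $\varepsilon_0k$ groups have exactly one.

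Let $t=(g,g')$ be a pair of such groups, with open options $a$ and $b$. Suppose $\operatorname{val}_t(a)<\operatorname{val}_t(b)$, and consider the depots up to $(t,\operatorname{val}_t(a))$. Among the $z$-customers whose last depot is in this prefix, only those with index below $t$ can use an open option. The capacity remaining after the others are served is therefore at most
$$2k\sum_{t'<t}M^{t'}<M^t.$$
But $y_{t,a}$ has no open option and needs $M^t$ units in this prefix, a contradiction. Hence $\operatorname{val}_t(a)\ge\operatorname{val}_t(b)$, and the reversed pair gives equality.

The groups with one open option thus agree on all shared variables. Their assignments extend to one that violates at most $\varepsilon_0k\lceil s'/k\rceil\le\alpha s'$ clauses. So the original formula is satisfiable.

It remains to realize the neighborhoods by distances. Number the depots by $1,\dots,TR$ in order, and the options of each group by $1,\dots,|A_g|$. Put $\Lambda=4TR$ and give every customer radius $2\Lambda$. Introduce a hub $o$, and vertices $l_g,r_g$ for each group. The edges are as follows.

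| Edge | Length |
|---|---|
| $o$ to depot number $i$ | $\Lambda+i$ |
| $o$ to a $y$- or $z$-customer whose last depot is number $i$ | $\Lambda-i$ |
| $l_g$ to option $(g,a)$ | $\Lambda+a$ |
| $r_g$ to option $(g,a)$ | $\Lambda-a$ |
| $l_g$ to $y_{t,a}$, where $t=(g,g')$ | $\Lambda-a+1$ |
| $r_g$ to $y_{t,a}$, where $t=(g,g')$ | $\Lambda+a+1$ |
| $z_{t,b}$ to its option | $2\Lambda$ |
| $r_g$ to the customer of group $g$ | $\Lambda$ |

Every edge has length at least $3\Lambda/4$, so paths with three edges exceed the radius. Paths with at most two edges give exactly the stated neighborhoods.

For a tree decomposition, attach to the bag $\{o\}$ a bag $\{o,l_g,r_g\}$ for each group. Attach to that a bag $\{o,l_g,r_g,x\}$ for each neighbor $x$ of $l_g$ or $r_g$. Each $z$-customer needs only a bag with $o$ and its option, and each depot a bag with $o$. The width is three.

Finally, replace every customer by unit customers at the same vertex. The resulting size satisfies
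$$\log N=O(s'/k+k^2\log k)=O\big((s')^{2/3}\log s'\big).$$
An algorithm with the stated running time would decide the original formula in time $2^{o(s)}$. ∎

A simpler version of the construction shows why Theorem 6 must depend on the demands.

THEOREM 12. *With demands encoded in binary, Problem P on a star contains minimum set cover, with the same objective values. Hence, for some constant $c>0$, it is NP-hard to approximate within a factor $c\log N$.*

*Proof.* Take $k$ sets on the elements $1,\dots,T$, where element $t$ lies in $n_t\ge1$ sets. Put $M=k+1$.

For each element $t$ with $n_t\ge2$, place a depot at a leaf at distance $t$ from the center. It has fixed cost zero and capacity $(n_t-1)M^t$. For each set, place a site at a leaf at distance $T+1$. It has fixed cost one and capacity equal to the total demand. For each element $t$ of that set, put at the same leaf a customer with demand $M^t$ and radius $T+1+t$. This customer accepts exactly its own site and the depots with index at most $t$.

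If the open sites form a cover, depot $t$ can serve all customers of index $t$ whose sites are closed. If $t$ is uncovered, then $n_tM^t$ units must use depots with index at most $t$. Their capacity is at most
$$(n_t-1)M^t+k\sum_{t'<t}M^{t'}<n_tM^t.$$
Thus the feasible choices are exactly the covers. The logarithmic hardness of set cover is proved by DINUR and STEURER (2014). ∎

## 6. CONCLUSIONS

A monotone assignment is not needed to approximate capacitated location arbitrarily well. Quasi-polynomial time suffices on a line with single-peaked costs and arbitrary demands. It also suffices on networks of bounded treewidth with customer-specific distance costs, when total demand is at most quasi-polynomial. Capacities and neighborhoods are respected exactly, while a limit on the number of facilities may be exceeded by a factor $1+\varepsilon$.

For bounded treewidth and unit demands, ETH makes superpolynomial time unavoidable, although the powers of $\log N$ in our upper and lower bounds differ. For arbitrary demands, the line and the star behave very differently.

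We have not obtained polynomial running time on the line, or on trees with unit demands, and our lower bounds do not exclude it. We also leave open whether the limit $q$ can be met exactly on the line.

## REFERENCES

AARONSON, S., R. IMPAGLIAZZO, AND D. MOSHKOVITZ, "AM with Multiple Merlins," *Proc. IEEE Conference on Computational Complexity* (2014).

BAKER, B. S., "Approximation Algorithms for NP-Complete Problems on Planar Graphs," *Journal of the ACM* **41**, 153–180 (1994).

BANDYAPADHYAY, S., S. BHOWMICK, T. INAMDAR, AND K. VARADARAJAN, "Capacitated Covering Problems in Geometric Spaces," arXiv:1707.05170 (2017).

BANSAL, N., A. CHAKRABARTI, A. EPSTEIN, AND B. SCHIEBER, "A Quasi-PTAS for Unsplittable Flow on Line Graphs," *Proc. STOC* (2006).

BAR-ILAN, J., G. KORTSARZ, AND D. PELEG, "Generalized Submodular Cover Problems and Applications," *Theoretical Computer Science* **250**, 179–200 (2001).

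CHUZHOY, J., AND J. NAOR, "Covering Problems with Hard Capacities," *SIAM Journal on Computing* **36**, 498–515 (2006).

COHEN-ADDAD, V., "Approximation Schemes for Capacitated Clustering in Doubling Metrics," *Proc. SODA* (2020).

COHEN-ADDAD, V., H. LE, MARCIN PILIPCZUK, AND MICHAŁ PILIPCZUK, "Planar and Minor-Free Metrics Embed into Metrics of Polylogarithmic Treewidth with Expected Multiplicative Distortion Arbitrarily Close to 1," *Proc. FOCS* (2023).

CYGAN, M., M. HAJIAGHAYI, AND S. KHULLER, "LP Rounding for k-Centers with Non-Uniform Hard Capacities," *Proc. FOCS* (2012).

DINUR, I., "The PCP Theorem by Gap Amplification," *Journal of the ACM* **54**, Article 12 (2007).

DINUR, I., AND D. STEURER, "Analytical Approach to Parallel Repetition," *Proc. STOC*, 624–633 (2014).

EVEN, G., R. LEVI, D. RAWITZ, B. SCHIEBER, S. SHAHAR, AND M. SVIRIDENKO, "Algorithms for Capacitated Rectangle Stabbing and Lot Sizing with Joint Set-Up Costs," *ACM Transactions on Algorithms* **4**, Article 34 (2008).

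IMPAGLIAZZO, R., R. PATURI, AND F. ZANE, "Which Problems Have Strongly Exponential Complexity?" *Journal of Computer and System Sciences* **63**, 512–530 (2001).

JAEGER, M., AND J. GOLDBERG, "A Polynomial Algorithm for the Equal Capacity p-Center Problem on Trees," *Transportation Science* **28**, 167–175 (1994).

KAKUTANI, S., "A Generalization of Brouwer's Fixed Point Theorem," *Duke Mathematical Journal* **8**, 457–459 (1941).

KATSIKARELIS, I., M. LAMPIS, AND V. TH. PASCHOS, "Structural Parameters, Tight Bounds, and Approximation for (k, r)-Center," *Discrete Applied Mathematics* **264**, 90–117 (2019).

KOLEN, A., "Solving Covering Problems and the Uncapacitated Plant Location Problem on Trees," *European Journal of Operational Research* **12**, 266–278 (1983).

LEVI, R., A. LODI, AND M. SVIRIDENKO, "Approximation Algorithms for the Capacitated Multi-Item Lot-Sizing Problem via Flow-Cover Inequalities," *Mathematics of Operations Research* **33**, 461–474 (2008).

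LI, S., "Constant Approximation Algorithm for Non-Uniform Capacitated Multi-Item Lot-Sizing via Strong Covering Inequalities," *Proc. SODA*, 2311–2325 (2017).

MIRCHANDANI, P., R. KOHLI, AND A. TAMIR, "Capacitated Location Problems on a Line," *Transportation Science* **30**, 75–80 (1996).

PAUL, A., AND D. P. WILLIAMSON, "Easy Capacitated Facility Location Problems, with Connections to Lot-Sizing," arXiv:2001.02727 (2020).

WOLSEY, L. A., "An Analysis of the Greedy Algorithm for the Submodular Set Covering Problem," *Combinatorica* **2**, 385–393 (1982).
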